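# Two Poles or One Breakpoint: When the Lanczos Method Is Nearly Optimal for Functions with Interior Singularities

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $f$ has a singularity between the eigenvalues of a symmetric matrix $\mathbf A$, the error of the Lanczos method for $f(\mathbf A)\mathbf b$ (Lanczos-FA) oscillates. Experiments have suggested that its best iterates nevertheless keep pace with the best possible Krylov approximation. We determine when this is true for rational functions and for piecewise polynomials. It holds for all rational functions with at most two distinct poles in the spectral interval. It also holds for all piecewise polynomials with one breakpoint, provided the two pieces do not cross on the spectrum. This covers the matrix absolute value and projection onto the semidefinite cone. Both counts are sharp. For every rational function with three real poles, Lanczos-FA can diverge exponentially while the optimal error decays geometrically. For every piecewise polynomial with two breakpoints, it can need an arbitrarily large multiple of the optimal number of iterations. For spectral window projectors, we give a remedy that uses no additional matrix-vector products.

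## 1 Introduction

Let $\mathbf A$ be a real symmetric matrix with spectrum $\Lambda$, and let $\mathcal I=[\lambda_{\min},\lambda_{\max}]$. Many computations require $f(\mathbf A)\mathbf b$ for a function that is singular inside $\mathcal I$. Shifted indefinite systems lead to poles, principal component projection and spectral slicing lead to jumps, and projection onto the semidefinite cone leads to a kink.

Lanczos-FA is a standard algorithm for these problems. Amsel, Chen, Greenbaum, Musco and Musco [1] proved that it is nearly optimal for rational functions with real poles outside $\mathcal I$. For interior singularities they observed that the error swings between very large and nearly optimal values, and they asked for bounds that explain this. Chen and Meurant [4, §3.3] report knowing no example in which the overall trend fails to follow the optimal one. This paper addresses the resulting question:

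> *For which functions does the best Lanczos-FA iterate so far always keep pace with the best Krylov approximation?*

### 1.1 Krylov subspace methods

After $k$ steps, the Lanczos algorithm has built an orthonormal basis $\mathbf Q_k$ of $\operatorname{span}\{\mathbf b,\dots,\mathbf A^{k-1}\mathbf b\}$ and a tridiagonal matrix $\mathbf T_k=\mathbf Q_k^{\mathsf T}\mathbf A\mathbf Q_k$. The eigenvalues of $\mathbf T_k$ are the *Ritz values*. The Lanczos-FA iterate is
$$\mathsf{lan}_k(f)=\mathbf Q_kf(\mathbf T_k)\mathbf Q_k^{\mathsf T}\mathbf b .$$
We compare its error with the smallest error available in the same subspace:
$$\mathsf{err}_k(f)=\|f(\mathbf A)\mathbf b-\mathsf{lan}_k(f)\|_2,\qquad \mathsf{opt}_k(f)=\min_{\deg g<k}\|f(\mathbf A)\mathbf b-g(\mathbf A)\mathbf b\|_2 .$$
We set $\mathsf{err}_k=\infty$ if a Ritz value is a pole. Once the subspace stops growing, all further iterates are taken to equal the last one, which is exact. Arithmetic is exact throughout.

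### 1.2 Overall optimality guarantees

A Ritz value can land on an interior singularity, so a guarantee at every iteration is impossible in general. We use the following relaxation, modeled on [4].

**Definition (Overall near instance optimality).** Lanczos-FA is *overall nearly instance optimal* on $(f,\mathbf A,\mathbf b,k)$, with prefactor $B$ and delay $d$, if
$$\min_{j\le k}\mathsf{err}_j(f)\le B\cdot\mathsf{opt}_{k-d}(f).$$

Our bounds involve a length $L\ge\lambda_{\max}-\lambda_{\min}$ and a separation $0<\gamma\le L/2$ specified in each theorem. The ratio $\kappa=L/\gamma$ plays the role of a condition number. Unless stated otherwise, $C$ denotes an absolute constant that may change from line to line.

### 1.3 Existing near-optimality analyses of Lanczos-FA

For positive definite matrices, Schweitzer [11] proved near instance optimality for Stieltjes functions, and Chen and Persson [5] found the optimal constant. As in [1], all singularities lie outside $\mathcal I$.

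For interior singularities, the closest result is the overall guarantee of Chen and Meurant [4] for $f(x)=1/x$. It is also known that a single point in a spectral gap cannot be close to a Ritz value at two consecutive steps [6, 8]. The bounds of [3] cover piecewise analytic functions, but compare Lanczos-FA with a linear solver rather than with $\mathsf{opt}_k(f)$. Van den Eshof et al. [7] observed nearly optimal iterates for the sign function and proposed interpolating it at harmonic Ritz values. We use their interpolant in one step of our analysis.

Ritz values in spectral gaps are a form of the spurious poles of Padé approximation. Our hard instances borrow the idea of a recurrence of period three from Buslaev's counterexample to the Baker–Gammel–Wills conjecture [2].

### 1.4 Our contributions

Our results are summarized below.

| Function | Singularities in the spectral interval | Behavior of Lanczos-FA |
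|---|---|---|
| Rational | at most two distinct poles | overall nearly optimal (Theorem 1) |
| Rational | three or more distinct poles | can diverge (Theorem 3) |
| Piecewise polynomial | one breakpoint | overall nearly optimal (Theorem 2) |
| Piecewise polynomial | two or more breakpoints | can be arbitrarily slower than optimal (Theorem 4) |

The negative results apply to every function in their class. Theorem 5 shows how to recover near optimality for step functions with many jumps. Complete proofs are in the appendices.

## 2 Near optimality for rational functions

**Theorem 1.** *Let $r=n/m$ be a real rational function in lowest terms, with $\deg m=q\ge1$ and at most two distinct poles in $\mathcal I$. Suppose these poles are at distance at least $\gamma$ from $\Lambda$, and all other poles, real or complex, are at distance at least $\gamma$ from $\mathcal I$. Let*
$$\ell=2\left\lceil \tfrac{\kappa}{2}\ln(4\kappa)\right\rceil .$$
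*Then for every $k\ge\max\{\deg n,q\}$ there is an iteration $j$ with $k\le j<k+\ell$ such that*
$$\mathsf{err}_j(r)\le\bigl(1+(4\ell\kappa^3)^q\bigr)\,\mathsf{opt}_{j-q+1}(r).$$

Nearly optimal iterates therefore recur at bounded intervals, with a prefactor independent of $k$. The poles may have any multiplicity. For a sum of two simple interior poles the delay can be reduced to one; see (6).

### 2.1 Proof sketch

It suffices to find a step at which no Ritz value is close to either interior pole. Each pole is safe at one of any two consecutive steps, but the two poles might take turns.

Let $p_j$ be the orthonormal Lanczos polynomials. A pole $z$ is safe at step $j$ if $|p_j(z)|$ is not small compared with the earlier values. We show that the vectors $(|p_i(z_1)|)_{i\le k}$ and $(|p_i(z_2)|)_{i\le k}$ always make an angle with cosine at least $1/(2\kappa^2)$. Hence they share a large coordinate. Their norms grow geometrically in $k$, so this coordinate can be found among the last $\ell$.

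## 3 Near optimality for piecewise polynomials

A piecewise polynomial has finitely many breakpoints. At each one, the difference of the adjacent pieces is a nonzero polynomial, which we call the *jump*. The value at a breakpoint is either one-sided limit.

**Theorem 2.** *Let $f$ be a piecewise polynomial with pieces of degree at most $q$ and exactly one breakpoint $t$ in $\mathcal I$. Suppose that $t$ and all complex zeros of the jump at $t$ are at distance at least $\gamma$ from $\Lambda$. Then for every $k>3q$ there is an iteration $j\le k$ such that*
$$\mathsf{err}_j(f)\le(k\kappa)^{C(q+1)}\,\mathsf{opt}_{k-2q}(f).$$
*Such a $j$ can be computed from $t$, $q$, $L$ and the coefficients produced by $k$ Lanczos steps.*

For $|x|$ and $\max\{x,0\}^q$, the jump vanishes only at the breakpoint, so the assumption on its zeros adds nothing. In general it is needed. Let $f(x)=x-1$ for $x>0$ and $f(x)=0$ otherwise. Suppose that $1$ is the only nonnegative eigenvalue and that $\mathbf b^{\mathsf T}\mathbf A\mathbf b>0$. Then $f(\mathbf A)\mathbf b=\mathbf 0$, but every iterate before termination has a Ritz value in $(0,1)$ and is nonzero.

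### 3.1 Proof sketch

Let $H$ be the indicator of $(0,\infty)$. After a shift, $f$ is a polynomial plus $PH$, where $P$ is the jump. Up to polynomial factors, we prove
$$\mathsf{err}_j(PH)\lesssim\mathsf{err}_j(H)\lesssim\mathsf{opt}_k(H)\lesssim\mathsf{opt}_{k-2q}(PH)$$
for a suitable $j$. The main step is the last one: smoothing a jump into a kink never makes an instance much easier.

By duality, this reduces to showing that the divided differences of $PH,xPH,\dots,x^{2q}PH$ cannot all be much smaller than that of $H$. Let $N$ interpolate $PH$ at the nodes in question. Rolle's theorem locates all but $2q$ critical points of $N/P$, and the remaining factor of its derivative is determined by those divided differences. If they were all small, $N/P$ could not climb from $0$ to $1$ across the gap.

## 4 Hard instances

**Theorem 3.** *Let $r$ be any real rational function with at least three distinct poles in an open interval $\mathcal J$. There are a compact set $\Sigma\subset\mathcal J$ containing no pole, and constants $c>0$ and $\rho<1$, with the following property. For every $k$ there are a matrix $\mathbf A$ with spectrum in $\Sigma$ and a unit vector $\mathbf b$ such that*
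$$\mathsf{err}_j(r)\ge c\,2^{j}\quad\text{and}\quad\mathsf{opt}_j(r)\le\rho^j/c\qquad\text{for all }1\le j\le k .$$

**Theorem 4.** *Let $f$ be any piecewise polynomial with at least two breakpoints in an open interval $\mathcal J$, and let $\rho>0$ be arbitrary. There are a compact set $\Sigma\subset\mathcal J$ containing no breakpoint and no zero of a jump, and a constant $c>0$, with the following property. For every $k$ there are a matrix $\mathbf A$ with spectrum in $\Sigma$ and a unit vector $\mathbf b$ such that*
$$\mathsf{err}_j(f)\ge c\,2^{-j}\quad\text{and}\quad\mathsf{opt}_j(f)\le\rho^j/c\qquad\text{for all }1\le j\le k .$$

Since $\Sigma$ does not depend on $k$, the condition number stays bounded as $k$ grows. These theorems rule out every prefactor that is subexponential in $k$. They do so even if Lanczos-FA is allowed a fixed multiple of the optimal method's iterations, as in [1, Definition 2].

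### 4.1 Proof sketch

We choose Lanczos coefficients of period three. For each residue of $j$ modulo $3$, one Ritz value converges to a point in a spectral gap. For Theorem 3 we place these three points at poles. For Theorem 4 we use the tridiagonal matrix with
$$\text{diagonal }(0,2,10,0,2,10,\dots),\qquad\text{off-diagonal }(\varepsilon,3,\varepsilon,\varepsilon,3,\varepsilon,\dots).$$
Its spectrum consists of three tiny bands. Each of the three limit points lies next to an outer band, and two breakpoints suffice to cut all three off from those bands. Lanczos-FA then evaluates the wrong piece of $f$ at every late step. The poles in Theorem 3 must be placed exactly, whereas the breakpoints may vary over open intervals.

### 4.2 A remedy for step functions

Each breakpoint has good iterations, but these need not coincide. This suggests giving each breakpoint its own iteration within a single Lanczos run.

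**Theorem 5.** *Let $f=a_0+\sum_{i=1}^Ja_iH(\cdot-t_i)$, where the distinct points $t_i$ are at distance at least $\gamma$ from $\Lambda$. Suppose that for each of the $J+1$ intervals they determine, the spectral projection of $\mathbf b$ onto that interval has norm at least $\eta\|\mathbf b\|_2$, where $\eta>0$. Then for every $k\ge J$ there are $j_1,\dots,j_J\le k$, computable as in Theorem 2, such that*
$$\Bigl\|f(\mathbf A)\mathbf b-a_0\mathbf b-\sum_{i=1}^Ja_i\,\mathsf{lan}_{j_i}\bigl(H(\cdot-t_i)\bigr)\Bigr\|_2\le\frac{(k\kappa)^{CJ}}{\eta}\,\mathsf{opt}_{k-J+1}(f).$$

## 5 Outlook

**Sharper prefactors.** We have located the boundary between polynomial and exponential loss in $k$, but have not optimized the exponents or the waiting time $\ell$. The prefactors are too large to serve as practical error estimates.

**Other function classes.** Our classification does not cover functions with both poles and breakpoints, or branch points such as that of $\log|x|$. We also do not know whether Theorem 5 extends to all piecewise polynomials.

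**Finite precision arithmetic.** Rounding errors should disturb the exact pole placement in Theorem 3. It would be useful to know how much of the slowdown in Theorem 4 survives them.

## Appendix A. Notation

Normalize $\|\mathbf b\|_2=1$ and let $\mu$ be the spectral measure of $(\mathbf A,\mathbf b)$. Write $\|g\|$ for the norm in $L^2(\mu)$, which equals $\|g(\mathbf A)\mathbf b\|_2$. Let $p_j$ and $\pi_j$ be the orthonormal and monic orthogonal polynomials, with
$$xp_j=\beta_{j+1}p_{j+1}+\alpha_jp_j+\beta_jp_{j-1},\qquad p_{-1}=0,\quad p_0=1 .$$
We use the following standard facts; see [13] for those on orthogonal polynomials.

- The zeros of $p_j$ form the set $\Theta_j$ of Ritz values. They are simple and lie in $\mathcal I$. They interlace with $\Theta_{j+1}$, and any two are separated by a point of $\operatorname{supp}\mu$.
- We have $\mathsf{err}_j(f)=\|f-L_jf\|$, where $L_jf$ is the interpolant of $f$ on $\Theta_j$.
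- The Gauss rule on $\Theta_j$ has weights $w_\theta=1/\sum_{i<j}p_i(\theta)^2$ and is exact up to degree $2j-1$. In particular, $\|L_jg\|^2=\sum_\theta w_\theta g(\theta)^2$.
- For real $z$, the maximum of $g(z)^2/\|g\|^2$ over $\deg g\le k$ is $\sum_{i\le k}p_i(z)^2$.
- The Christoffel–Darboux identity holds:
$$(x-z)\sum_{i<k}p_i(x)p_i(z)=\beta_k\bigl(p_k(x)p_{k-1}(z)-p_{k-1}(x)p_k(z)\bigr).\tag{1}$$

In Appendices B and C we scale so that $L=1$. Then $\gamma=1/\kappa\le1/2$ and $\beta_j\le1/2$. We assume that $\operatorname{supp}\mu$ has more points than the largest iteration number considered, since otherwise an exact iterate is available.

## Appendix B. Proof of Theorem 1

Let $z_1,z_2\in\mathcal I$, possibly equal, be at distance at least $\gamma$ from $\Lambda$. Put
$$u_i=p_i(z_1),\qquad v_i=p_i(z_2),\qquad U_k=\sum_{i\le k}u_i^2,\qquad V_k=\sum_{i\le k}v_i^2 .$$

**Lemma 6.** *For every $k\ge1$,*
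$$\sqrt{U_kV_k}\le2\kappa^2\sum_{i\le k}|u_iv_i| .$$

*Proof.* Write $\beta=\beta_k$. Taking norms in (1) gives
$$\gamma^2U_{k-1}\le\beta^2(u_k^2+u_{k-1}^2),\tag{2}$$
and likewise for $v$. If $\beta\le\gamma/2$, then $u_k^2\ge3U_{k-1}$ and $v_k^2\ge3V_{k-1}$. Hence $|u_kv_k|\ge\frac34\sqrt{U_kV_k}$, which suffices.

Suppose $\beta>\gamma/2$. By (2), $\gamma^2U_k\le(\beta^2+\gamma^2)(u_k^2+u_{k-1}^2)$, and likewise for $v$. Now use the identity
$$(u_k^2+u_{k-1}^2)(v_k^2+v_{k-1}^2)=(u_kv_k+u_{k-1}v_{k-1})^2+(u_kv_{k-1}-u_{k-1}v_k)^2 .$$
By (1), the last bracket equals $\beta^{-1}(z_1-z_2)\sum_{i<k}u_iv_i$. Therefore
$$\gamma^2\sqrt{U_kV_k}\le(\beta^2+\gamma^2)(1+\beta^{-1})\sum_{i\le k}|u_iv_i| .$$
Finally, $\beta^2+\gamma^2\le1/2$ and $\beta+\gamma^2/\beta\le3/2$. ∎

**Lemma 7.** *For every $k\ge1$ there is $j\ge0$ with $k-\ell<j\le k$ such that*
$$|u_j|\ge\frac{\sqrt{U_k}}{4\ell\kappa^2},\qquad|v_j|\ge\frac{\sqrt{V_k}}{4\ell\kappa^2}.\tag{3}$$
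*For this $j$, both $z_1$ and $z_2$ are at distance at least $1/(4\ell\kappa^3)$ from $\Theta_j$.*

*Proof.* On $\Lambda$ we have $(x-z_1)^2\in[\gamma^2,1]$. A scaled Chebyshev polynomial in $(x-z_1)^2$ gives a polynomial of degree $\ell$ that equals $1$ at $z_1$ and is bounded on $\Lambda$ by
$$2\Bigl(\frac{\kappa-1}{\kappa+1}\Bigr)^{\ell/2}\le2e^{-\ell/\kappa}\le\frac1{2\kappa}.$$
Multiplying the extremal polynomial for $U_{k-\ell}$ by it shows that $U_{k-\ell}\le U_k/(4\kappa^2)$ when $k\ge\ell$. The same holds for $V$. By Cauchy–Schwarz,
$$\sum_{i\le k-\ell}|u_iv_i|\le\frac{\sqrt{U_kV_k}}{4\kappa^2}.\tag{4}$$
By Lemma 6 and (4), one of the remaining terms is at least $\sqrt{U_kV_k}/(4\ell\kappa^2)$. This gives (3), because $|u_j|\le\sqrt{U_k}$ and $|v_j|\le\sqrt{V_k}$.

Let $\theta\in\Theta_j$ and $g=p_j/(x-\theta)$. Since $g$ is orthogonal to $p_j$,
$$\gamma^2\|g\|^2\le\|(x-z_1)g\|^2=1+(\theta-z_1)^2\|g\|^2 .$$
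Also $u_j^2=(\theta-z_1)^2g(z_1)^2\le(\theta-z_1)^2\|g\|^2U_{j-1}$. Together these give $\gamma^2\le(\theta-z_1)^2U_j/u_j^2$. Now apply (3). The argument for $z_2$ is identical. ∎

*Proof of Theorem 1.* Apply Lemma 7 to the interior poles, with $k+\ell-1$ in place of $k$. If there are none, take $j=k$. Let $g$ attain $\mathsf{opt}_{j-q+1}(r)$ and write $h=r-g=N/m$, so that $\deg N\le j$.

The interpolant $L_jN$ is obtained from $N$ by removing its $p_j$ component, so $\|L_jN\|\le\|N\|$. Since $r-L_jr=h-L_jh$, the Gauss rule gives
$$\mathsf{err}_j(r)\le\|h\|+\frac{\|L_jN\|}{\min_{\Theta_j}|m|}\le\Bigl(1+\frac{\max_\Lambda|m|}{\min_{\Theta_j}|m|}\Bigr)\|h\| .\tag{5}$$
Each linear factor of $m$ contributes at most $4\ell\kappa^3$ to the last ratio if its zero is in $\mathcal I$, and at most $1+\kappa$ otherwise. ∎

**Two simple poles.** Let $r=\sum_{i=1}^2c_i/(x-z_i)$ with $z_1\ne z_2$, and set $\mathsf{lan}_0=\mathbf 0$. Then
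$$r-L_jr=p_j\sum_{i=1}^2\frac{c_i}{p_j(z_i)(x-z_i)} .$$
If $g$ attains $\mathsf{opt}_{k-1}(r)$, evaluating $(x-z_1)(x-z_2)(r-g)$ at $z_1$ gives $|c_1||z_1-z_2|\le\sqrt{U_k}\,\mathsf{opt}_{k-1}(r)$. The same argument applies to $c_2$. So (3) yields, for all $k\ge2$,
$$\min_{0\le j\le k}\mathsf{err}_j(r)\le\frac{8\ell\kappa^3L}{|z_1-z_2|}\,\mathsf{opt}_{k-1}(r).\tag{6}$$

## Appendix C. Proofs of Theorems 2 and 5

Translate the breakpoint under consideration to $0$. Then $\mathcal I\subset[-1,1]$ has length at most one, and $|x|\ge\gamma$ on $\Lambda$.

### C.1 Divided differences of the step function

For a finite set $X\subset\mathbb R$, write
$$\omega_X(z)=\prod_{x\in X}(z-x),\qquad g[X]=\sum_{x\in X}\frac{g(x)}{\omega_X'(x)} .$$
The interpolant $L_Xg$ has error $\omega_X(x)\,g[X\cup x]$ at any $x\notin X$.

Call $X$ *two-sided* if it contains both positive and nonpositive points. In that case let $x_-\le0<x_+$ be its innermost points, and put
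$$\Delta=x_+-x_-,\qquad M=\max_{[x_-,x_+]}|\omega_X| .$$
If $X$ has $n_+$ positive points, define $D(X)=(-1)^{n_+-1}H[X]$. For a one-sided set, $D=1$ if the set is a single positive point, and $D=0$ otherwise.

**Lemma 8.** *Let $X$ be two-sided, with $n$ points.*

*(a) We have $0<D(X)\le(2/\Delta)^{n-1}$. If $x,x'\in X$ lie on opposite sides, then $0\le D(X\setminus x)\le|x-x'|\,D(X)$. If $X$ has diameter at most one, then $D(X)\ge1$.*

*(b) For $s\in[x_-,x_+]$ and $x\in X$, we have $D(X)\,|\omega_{X\setminus x}(s)|\le1$.*

*(c) If $Y\subset X$ omits $d\ge1$ points and $x\in[x_-,x_+]$, then*
$$\prod_{y\in Y}\Bigl(|x-y|+\frac{\Delta}{2n}\Bigr)\le3\Bigl(\frac{2n}{\Delta}\Bigr)^dM .$$

*(d) We have $\Delta/(12n^3)\le D(X)M\le\Delta/2$.*

*Proof.* For points $a>0\ge a'$ of $X$, the recurrence for divided differences reads
$$(a-a')D(X)=D(X\setminus a)+D(X\setminus a').\tag{7}$$

(a) Nonnegativity and both upper bounds follow from (7) by induction. For the lower bounds, delete points one at a time until $\{x_-,x_+\}$ remains, for which $D=1/\Delta$.

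(b) If $x$ is alone on its side, then $D(X)=1/|\omega_{X\setminus x}(x)|$. Every other point is at least as close to $s$ as to $x$, so the claim holds. Otherwise choose $a,a'\ne x$ in (7). The quantity in (b) is then a convex combination of the same quantities for $X\setminus a$ and $X\setminus a'$, with weights $(a-s)/(a-a')$ and $(s-a')/(a-a')$. If either set is one-sided, it has at least two points and contributes zero. Induction finishes the proof.

(c) Let $s=(1-1/n)x+(x_-+x_+)/(2n)$. For every $y\in X$,
$$|s-y|\ge(1-1/n)|x-y|+\frac{\Delta}{2n}.$$
Multiply these inequalities and use $(1-1/n)^{n-1}\ge1/3$ and $|\omega_X(s)|\le M$.

(d) The upper bound follows from (b). For the lower bound let $N=L_XH$. By Rolle's theorem, $N'$ vanishes between any two consecutive points on the same side. This accounts for $n-2$ zeros, so $N'=(n-1)H[X]\,Z$, where $Z$ is monic with these zeros.

Pair each zero with the adjacent point of $X$ farther from the gap. Then (c), with $d=2$, gives $|Z|\le12n^2M/\Delta^2$ on $[x_-,x_+]$. Now use $\int_{x_-}^{x_+}N'=1$. ∎

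Let $\Theta$ be a nonempty finite set with no point in the closed interval between $0$ and $s$. Then $H$ and $H_s:=H(\cdot-s)$ agree on $\Theta$. Applying (b) to the translate of $\Theta\cup x$ by $-s$ gives
$$|H_s(x)-L_\Theta H(x)|\le|\omega_\Theta(x)/\omega_\Theta(s)|\qquad\text{for all real }x.\tag{8}$$
If the translate is one-sided, the left side is zero.

### C.2 Ruling out cancellation

Let $P$ be a nonzero real polynomial of degree at most $q$, scaled so that
$$P(z)=\prod_i\frac{z-\zeta_i}{\max\{1,|\zeta_i|\}} .$$
Its coefficients are bounded in modulus by those of $(1+z)^q$. If $|z|\le2$ and $z$ is at distance at least $\tau\le1$ from every $\zeta_i$, then $|P(z)|\ge(\tau/3)^q$.

**Lemma 9.** *Let $G$ be piecewise constant with $J$ breakpoints, one of which is $0$. Let $X\subset[-1,1]$ be two-sided with $n>q$ points, each at distance at least $\gamma$ from the breakpoints and from the zeros of $P$. Put $\nu=2q+J-1$. Then*
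$$|G(x_+)-G(x_-)|\,D(X)\le(n\kappa)^{C(q+J)}\max_{0\le i\le\nu}\bigl|(x^iPG)[X]\bigr| .$$

*Proof.* Write $m_i=(x^iPG)[X]$ and $m_*=\max_{i\le\nu}|m_i|$. Let $N=L_X(PG)$ and $W=N'P-NP'$. Then $N/P=G$ on $X$, and $(N/P)'=W/P^2$.

*Factoring $W$.* Of the $n-1$ intervals between consecutive points of $X$, at most $q+J$ contain a breakpoint or a zero of $P$. Each other interval $I$ contains a zero $c_I$ of $W$, by Rolle's theorem. Let $y_I$ be the endpoint of $I$ farther from $0$. These points are distinct, and they omit $d$ points of $X$, where $2\le d\le q+J+1$. Write
$$W=ZS,\qquad Z(z)=\prod_I(z-c_I),$$
where $S$ is a polynomial.

*Bounding $S$.* By Lagrange's formula, $\phi:=N/\omega_X$ equals $\sum_{i\ge0}m_iz^{-i-1}$ for $|z|>1$. Moreover,
$$S=\frac{\omega_X}{Z}\Bigl(\phi'P+\phi P\frac{\omega_X'}{\omega_X}-\phi P'\Bigr).$$
Let $S_0$ be the same expression with $\phi$ replaced by $\sum_{i\le\nu}m_iz^{-i-1}$. Then $S-S_0$ is analytic for $|z|>1$, and at infinity it is $O(z^{d+q-\nu-3})=O(1/z)$. Hence $S$ is the Cauchy integral of $S_0$ over $|z|=3$.

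On this circle, $|\omega_X'/\omega_X|\le n/2$. Since $\sum_I|y_I-c_I|\le2$, we also have
$$|\omega_X/Z|\le4^d\prod_I\bigl(1+|y_I-c_I|/2\bigr)\le3\cdot4^d .$$
It follows that $|S(z)|\le C^{q+J}n\,m_*$ for $|z|\le2$.

*Crossing the gap.* Choose $\tau\in[0,\gamma/(2n)]$ at distance at least $\gamma/(4n^2)$ from the imaginary parts of all zeros of $P$. This is possible because $q<n$. Let $\Gamma$ be the polygonal path through $x_-$, $x_-+\mathrm i\tau$, $x_++\mathrm i\tau$ and $x_+$.

The vertical sides of $\Gamma$ are at distance at least $\gamma/2$ from the zeros of $P$. So $|P|\ge(\gamma/(12n^2))^q$ on all of $\Gamma$. Since $\Delta\ge2\gamma$, for $z\in\Gamma$ we have
$$|z-c_I|\le|\operatorname{Re}z-y_I|+\frac{\Delta}{2n}.$$
Lemma 8(c) therefore gives $|Z|\le3(n\kappa)^dM$ on $\Gamma$. Thus
$$|G(x_+)-G(x_-)|=\Bigl|\int_\Gamma\frac{ZS}{P^2}\,dz\Bigr|\le(n\kappa)^{C(q+J)}Mm_* .$$
Multiply by $D(X)$ and use $D(X)M\le1$. ∎

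### C.3 Comparing optimal errors

**Lemma 10.** *(a) If the zeros of $P$ are at distance at least $\gamma$ from $\Lambda$ and $k>2q$, then*
$$\mathsf{opt}_k(H)\le(k\kappa)^{C(q+1)}\,\mathsf{opt}_{k-2q}(PH).$$

*(b) Under the hypotheses of Theorem 5, if $t_i=0$, then*
$$|a_i|\,\mathsf{opt}_k(H)\le(k\kappa)^{CJ}\eta^{-1}\,\mathsf{opt}_{k-J+1}(f).$$

*Proof.* Let $h$ be the residual of the best approximation to $H$ of degree less than $k$. The signed measure $h\,d\mu$ annihilates all such polynomials, and $\int Hh\,d\mu=\|h\|^2$.

We split this measure into divided differences without cancellation, as in [10]. If it is nonzero, it changes sign at least $k$ times. Choose a set $X$ of $k+1$ support points with alternating signs. Subtract the largest multiple of the measure $g\mapsto g[X]$, taken with matching signs, that reverses no sign. The remainder has smaller support and annihilates the same polynomials. Repeating gives coefficients $t_X$ such that, for all functions $g$,
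$$\int gh\,d\mu=\sum_Xt_X\,g[X],\qquad\int g|h|\,d\mu=\sum_X|t_X|\sum_{x\in X}\frac{g(x)}{|\omega_X'(x)|}.\tag{9}$$
In particular $\|h\|^2\le\sum_X|t_X|D(X)$, and only two-sided sets contribute.

(a) Let $\tilde h$ be the residual attaining $\mathsf{opt}_{k-2q}(PH)$. For $l\le2q$ we have $(x^lPH)[X]=(x^l\tilde h)[X]$. Lemma 9, with $G=H$, gives
$$D(X)\le(k\kappa)^{C(q+1)}\sum_{x\in X}\frac{|\tilde h(x)|}{|\omega_X'(x)|}.$$
Summing with (9) yields $\|h\|^2\le(k\kappa)^{C(q+1)}\int|\tilde hh|\,d\mu$. Apply Cauchy–Schwarz.

(b) We may assume $a_i\ne0$. Let $\tilde h$ attain $\mathsf{opt}_{k-J+1}(f)$. Each of the two intervals adjacent to $0$ contains a support point $y$ with $|\tilde h(y)|\le\|\tilde h\|/\eta$. Enlarge a two-sided $X$ to $X'$ by adding this point for each of the two intervals that $X$ misses. Then $D(X)\le D(X')$ by Lemma 8(a), and the values of $f$ at the innermost points of $X'$ differ by $a_i$.

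An added point $y$ is at distance at least $\gamma$ from the rest of $X'$. By partial fractions, $1/|\omega_X(y)|\le\kappa\sum_{x\in X}1/|\omega_X'(x)|$. So for $l<J$,
$$\bigl|(x^lf)[X']\bigr|=\bigl|(x^l\tilde h)[X']\bigr|\le\kappa^2\sum_{x\in X}\frac{|\tilde h(x)|+2\|\tilde h\|/\eta}{|\omega_X'(x)|}.$$
Apply Lemma 9 to $X'$ with $P=1$ and $G=f$. Then sum as in (a), using $\int|h|\,d\mu\le\|h\|$. ∎

### C.4 Choosing the iteration

**Lemma 11.** *For every $k\ge1$ there is $1\le j\le k$ with $\mathsf{err}_j(H)\le(k\kappa)^C\,\mathsf{opt}_k(H)$.*

*Proof.* Let $g_*$ attain $E=\mathsf{opt}_k(H)$, and define
$$R(x)=\sum_{i\le k}p_i(0)p_i(x).$$
Within the polynomials of degree at most $k$, $R$ spans the orthogonal complement of $\{xg:\deg g<k\}$. Also $R(0)=\|R\|^2>0$.

*Harmonic Ritz values.* We recall the properties of the zeros of $R$ from [9], with a short proof. Consider the quadratic form $\int xg^2d\mu$ relative to $\int x^2g^2d\mu$ on polynomials of degree less than $k$. An eigenpair $(\xi,g)$ satisfies $(1-\xi x)g\propto R$ and $|\xi|\le1/\gamma$. Hence the $k$ eigenvalues are distinct, and $\xi=0$ occurs only if $\deg R<k$.

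The zeros of $R$ are therefore the reciprocals of the nonzero eigenvalues. They are real, simple, and outside $(-\gamma,\gamma)$. Call their set $\Theta$. Let $\theta_-<0<\theta_+$ be the zeros adjacent to $0$, taken to be infinite if absent. The Rayleigh quotient bounds give
$$\theta_-^{-1}\int x^2g^2d\mu\le\int xg^2d\mu\le\theta_+^{-1}\int x^2g^2d\mu\qquad(\deg g<k).\tag{10}$$

*Case 1: $\theta_+\ge2$ or $\theta_-\le-2$.* Let $\mu_\pm$ be the masses of the two half-lines. The only Ritz value at step one is $\int x\,d\mu$, and checking its two possible signs gives $\mathsf{err}_1(H)^2\le\kappa\min\{\mu_+,\mu_-\}$.

If $\theta_+\ge2$, then (10) gives $\int_{x>0}g_*^2\,d\mu\le3\kappa\int_{x<0}g_*^2\,d\mu$. Hence $\sqrt{\mu_+}\le(1+\sqrt{3\kappa})E$. If $\theta_-\le-2$, the same argument with $1-g_*$ bounds $\mu_-$. So $j=1$ works.

*Case 2: $-2<\theta_-<\theta_+<2$.* Let $s$ maximize $R$ on $[\theta_-,\theta_+]$, and let $K$ be the closed interval between $0$ and $s$. Put $\delta=D(\Theta)|\omega_\Theta(s)|$. By Lemma 8(b,d),
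$$\gamma/(6k^3)\le\delta\le|s-\theta_\pm| .$$
Let $e=H-L_\Theta H$. On $\Lambda$, the interpolation error formula reads
$$\delta\,\frac{R(x)}{R(s)}=\operatorname{sign}(x)\,u(x)\,e(x),\qquad u(x)=\frac{D(\Theta)}{D(\Theta\cup x)},\tag{11}$$
where we set $u=\delta$ on $\Theta$. Lemma 8(a) gives $0<u\le3$, and Lemma 8(b) gives $u\ge\delta$ outside $K$.

By (11), $e$ is orthogonal to all polynomials of degree less than $k$ with respect to $|x|u\,d\mu$. Put $g=g_*-L_\Theta H$, so that $H-g_*=e-g$. Pythagoras gives $\int|x|u\,g^2d\mu\le3E^2$, and thus
$$\int_{K^c}g^2d\mu\le\frac{3E^2}{\gamma\delta}.$$
Let $\theta=\theta_+$ if $s\ge0$, and $\theta=\theta_-$ otherwise. By (10), $\int x(x-\theta)g^2d\mu\ge0$. The factor $x(x-\theta)$ is at most $-\gamma\delta$ on $K\cap\Lambda$ and at most $3$ on $\Lambda$. Hence
$$\int_Kg^2d\mu\le\frac3{\gamma\delta}\int_{K^c}g^2d\mu .$$
We conclude that $\|e\|\le(k\kappa)^CE$. By (11) and (8),
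$$\frac{\|R\|}{R(s)}\le\frac{3\|e\|}{\delta},\qquad\|H-H_s\|\le\|e\|+\frac{\|R\|}{R(s)}.\tag{12}$$

Choose $0\le j\le k$ to maximize $p_j(0)p_j(s)$. This product is at least $R(s)/(k+1)>0$, and $|p_j(0)|\le\|R\|$. Therefore
$$\frac1{|p_j(s)|}\le(k+1)\frac{\|R\|}{R(s)}.\tag{13}$$
The polynomial $p_j$ has an even number of zeros in $K$, all interior. Suppose $y_1,y_2$ are two of them, and put $\tilde g=p_j/((x-y_1)(x-y_2))$. The Gauss rule then gives $\int x(x-\theta)\tilde g^2d\mu<0$, contradicting (10). So $\Theta_j$ misses $K$.

If $j\ge1$, (8) now gives $\mathsf{err}_j(H)\le\|H-H_s\|+1/|p_j(s)|$. If $j=0$, use step one instead, since $\mathsf{err}_1(H)\le1=1/|p_0(s)|$. In both cases (12) and (13) complete the proof. ∎

The index $j$ was chosen using only $p_0,\dots,p_k$ and the scale $L$. It might be too small for Lanczos-FA to reproduce the polynomial part of $f$. The next lemma lets us increase it.

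**Lemma 12.** *If $1\le j\le n$, then $\mathsf{err}_n(H)\le2(2\kappa)^n\,\mathsf{err}_j(H)$.*

*Proof.* If $\Theta_n$ is one-sided, then $\Theta_j$ lies on the same side and the errors are equal.

Otherwise, for $x\in\Lambda$ the closed innermost gap of $\Theta_n\cup x$ contains both $0$ and a point of $\Lambda$. Its length is at least $\gamma$, so Lemma 8(a) gives $\mathsf{err}_n(H)\le(2\kappa)^n\|\pi_n\|$. Since $|x|\le1$ on $\Lambda$, $\|\pi_n\|$ is at most the norm of any monic polynomial of degree at most $n$.

If $\Theta_j$ is two-sided, then $\|\pi_j\|\le\mathsf{err}_j(H)$ by Lemma 8(a), and we are done. If $\Theta_j$ is nonpositive, then $\mathsf{err}_j(H)^2=\mu_+$. Let $\omega$ be monic with the nonpositive points of $\Theta_n$ as its zeros. The Gauss rule gives $\int x\omega^2d\mu\ge0$, and $|\omega|\le1$ on $\mathcal I$. Hence
$$\|x\omega\|^2\le\int|x|\omega^2d\mu\le2\int_{x>0}x\omega^2d\mu\le2\mu_+ .$$
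The case of positive $\Theta_j$ is symmetric. ∎

### C.5 Combining the bounds

*Proof of Theorem 2.* After reflecting if necessary and scaling $f$, write $f=f_-+PH$ on $\mathcal I$. Here $\deg f_-\le q$ and $P$ is normalized as in Appendix C.2. Take the index from Lemma 11 and increase it to $q+1$ if it is smaller. By Lemmas 10–12, the resulting $j\le k$ satisfies
$$\mathsf{err}_j(H)\le(k\kappa)^{C(q+1)}\,\mathsf{opt}_{k-2q}(PH).$$
Since $k-2q>q$, we have $\mathsf{opt}_{k-2q}(PH)=\mathsf{opt}_{k-2q}(f)$.

It remains to show that $\mathsf{err}_j(f)\le3^q\,\mathsf{err}_j(H)$. This follows if $|f[X]|\le3^qD(X)$ for every $X\subset\mathcal I$ with $n\ge q+2$ points. Both sides vanish if $X$ is one-sided. Otherwise list $X$ as $y_1,\dots,y_n$, ending with $x_-,x_+$. Leibniz's rule gives
$$f[X]=\sum_{i=0}^qP[y_1,\dots,y_{i+1}]\,H[y_{i+1},\dots,y_n].$$
In modulus, the first factor is at most $\binom qi2^{q-i}$, and the second is at most $D(X)$ by Lemma 8(a). Summing proves the claim. ∎

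*Proof of Theorem 5.* Choose $j_i$ by applying Lemma 11 at $t_i$. Bound the error of the $i$th term by Lemma 10(b), and sum over $i$. ∎

## Appendix D. Proofs of Theorems 3 and 4

It suffices to construct one probability measure $\mu$, with infinite compact support $\Sigma$, for which the bounds hold for all $j$. Indeed, $f$ will be continuous on $\Sigma$. Given $k$, Carathéodory's theorem provides a finitely supported measure on $\Sigma$ with the same integrals of $f^2$, $x^i$ and $x^if$ for $0\le i\le2k$. These integrals determine $\mathbf T_j$, $\mathsf{err}_j$ and $\mathsf{opt}_j$ for $j\le k$. Take $\mathbf A$ diagonal with the atoms as entries, and let $\mathbf b$ hold the square roots of their masses.

It also suffices to prove the lower bounds for large $j$. In both constructions $f$ agrees with no polynomial on $\Sigma$, so every error is positive and we can decrease $c$.

### D.1 Recurrences of period three

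Let $\alpha_j\in\mathbb R$ and $\beta_j>0$ have period three, and let $\mu$ be the orthogonality measure of the resulting polynomials. The transfer matrix of the recurrence over one period has determinant one. Its trace $\Phi$ satisfies
$$\beta_0\beta_1\beta_2\,\Phi(x)=\prod_{i=0}^2(x-\alpha_i)-\sum_{i=0}^2\beta_{i+2}^2(x-\alpha_i).$$
Call $z$ a *root of class $i$* if $(z-\alpha_{i+1})(z-\alpha_{i+2})=\beta_{i+2}^2$. At such a point, the solution of the recurrence with $y_i=0$ and $y_{i+1}=1$ has $y_{i+3}=0$. It therefore satisfies $y_{j+3}=\tau y_j$ for all $j$, with multiplier
$$\tau=-\frac{\beta_i(z-\alpha_{i+1})}{\beta_{i+1}\beta_{i+2}} .$$
We use the classical description of the support [12, Chapter 5]. It consists of the bands $\{x:|\Phi(x)|\le2\}$, together with those roots of class $2$ for which $|\tau|<1$. A root with $|\tau|>1$ lies outside the bands, since $\Phi(z)=\tau+1/\tau$.

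**Lemma 13.** *Let $z\notin\operatorname{supp}\mu$ be a root of class $i$, and let $\sigma>|\tau|>1$. For all large $j\equiv i\pmod3$ there is $\theta\in\Theta_j$ with*
$$|\theta-z|=O(|\tau|^{-2j/3}),\qquad w_\theta^{-1/2}=O(\sigma^{j/3}).$$

*Proof.* The second multiplier is $1/\tau$, so $p_j(z)=ay_j+O(|\tau|^{-j/3})$. Here $a\ne0$, because otherwise $(p_j(z))_j$ would be square summable and $z$ would be an atom of $\mu$.

The vector $\mathbf v=(p_0(z),\dots,p_{j-1}(z))$ thus has norm of order $|\tau|^{j/3}$. For $j\equiv i$ we have $y_j=0$, so
$$\|(\mathbf T_j-z)\mathbf v\|_2=\beta_j|p_j(z)|=O(|\tau|^{-j/3}).$$
This gives the Ritz value. In a suitable norm, the transfer matrix has norm less than $\sigma$ at $z$, and hence in a neighborhood of $z$. Therefore $w_\theta^{-1}=\sum_{l<j}p_l(\theta)^2=O(\sigma^{2j/3})$. ∎

### D.2 Three poles

*Proof of Theorem 3.* Let $z_0,z_1,z_2\in\mathcal J$ be distinct poles. Take $\beta_j=\varepsilon$ for all $j$, and choose the $\alpha_i$ to solve
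$$(z_i-\alpha_{i-1})(z_i-\alpha_i)=\varepsilon^2\qquad(i\bmod3).$$
At $\varepsilon=0$ this system has the solution $\alpha_i=z_i$, with an invertible diagonal Jacobian. For small $\varepsilon$ it therefore has a solution $\alpha_i=z_i+O(\varepsilon^2)$. Each $z_i$ is a root of class $i+1$, with $|\tau|=|z_i-\alpha_{i-1}|/\varepsilon$. Take $\varepsilon$ small enough that the $\alpha_i$ are distinct and each $|\tau|\ge54$.

No $z_i$ lies in $\Sigma=\operatorname{supp}\mu$. All three are outside the bands. The point $z_1$ has class $2$, but its multiplier exceeds one in modulus. If $z_0$ or $z_2$ also had class $2$, two of the $\alpha_i$ would coincide. Moreover, $\Sigma$ lies within $2\varepsilon$ of $\{\alpha_0,\alpha_1,\alpha_2\}$. So for small $\varepsilon$ it is contained in $\mathcal J$ and avoids all other poles.

Since $r$ is analytic near the real compact set $\Sigma$, the Bernstein–Walsh theorem gives polynomial approximations converging geometrically on $\Sigma$. This bounds $\mathsf{opt}_j(r)$.

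For every large $j$, Lemma 13 applies at one of the three poles. If $\theta$ equals that pole, the error is infinite. Otherwise, taking $\sigma=2|\tau|$,
$$\|L_jr\|\ge\sqrt{w_\theta}\,|r(\theta)|\ge c\,(|\tau|/2)^{j/3}\ge c\,3^j .$$
Since $\mathsf{err}_j(r)\ge\|L_jr\|-\|r\|$, the theorem follows. ∎

### D.3 Two breakpoints

*Proof of Theorem 4.* Assume $\rho<1/2$. Take
$$(\alpha_0,\alpha_1,\alpha_2)=(0,2,10),\qquad(\beta_0,\beta_1,\beta_2)=(\varepsilon,\varepsilon,3).$$
Then $3\varepsilon^2\Phi(x)=x(x-1)(x-11)-\varepsilon^2(2x-12)$. Up to $O(\varepsilon^4)$ in their endpoints, the bands are
$$\varepsilon^2\Bigl[-\frac{18}{11},-\frac6{11}\Bigr],\qquad1+\varepsilon^2\Bigl[\frac25,\frac85\Bigr],\qquad11+\varepsilon^2\Bigl[\frac2{55},\frac8{55}\Bigr].$$
Each class has a root with $1<|\tau|<4$ for small $\varepsilon$:

| Class | Equation | Root | Limit of $\lvert\tau\rvert$ |
|---|---|---|---|
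| $0$ | $(z-2)(z-10)=9$ | $11$ | $3$ |
| $1$ | $(z-10)z=\varepsilon^2$ | $-\varepsilon^2/10+O(\varepsilon^4)$ | $10/3$ |
| $2$ | $z(z-2)=\varepsilon^2$ | $-\varepsilon^2/2+O(\varepsilon^4)$ | $3/2$ |

The other root of class $2$ has $|\tau|\sim6/\varepsilon^2$. So $\Sigma=\operatorname{supp}\mu$ consists of the bands alone.

Choose two consecutive breakpoints in $\mathcal J$, and call the adjacent pieces $f_0,f_1,f_2$ from left to right. Make the affine change of variable that sends these breakpoints to
$$t_1=-0.52\,\varepsilon^2,\qquad t_2=11+0.02\,\varepsilon^2 .$$
The middle band and all three tabulated roots then lie in $(t_1,t_2)$, while the outer bands lie outside $[t_1,t_2]$.

In the original variable, each band shrinks to a fixed point as $\varepsilon\to0$. In the new variable these points are $t_1$, $t_1+(t_2-t_1)/11$ and $t_2$. None belongs to its band; in particular, the second is less than $1$. So for small $\varepsilon$, the bands lie in $\mathcal J$ and avoid all breakpoints and all zeros of jumps. Likewise, the three roots approach the two breakpoints without equaling them, so no jump vanishes at these roots.

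Define $\tilde f$ to equal $f_0,f_1,f_2$ on the discs of radius $1/3$ about $0,1,11$, respectively. Then $\tilde f=f$ on $\Sigma$. Near each tabulated root, however, $f=f_1$ while $\tilde f$ is $f_0$ or $f_2$. Thus $|f-\tilde f|$ is bounded below near these roots.

Let $g$ be the Hermite interpolant of $\tilde f$ at $0,1,11$, each with multiplicity $n=\lfloor j/3\rfloor$, so that $\deg g<j$. Within distance $2\varepsilon^2$ of these three points, Hermite's remainder integral gives
$$|\tilde f-g|\le C_f(C\varepsilon^2)^n .$$
Here $C_f$ is independent of $\varepsilon$, because the change of variable converges as $\varepsilon\to0$. Fix $\varepsilon$ with $C\varepsilon^2\le\rho^3$. Then $\mathsf{opt}_j(f)\le\|f-g\|=O(\rho^j)$.

For large $j$, apply Lemma 13 with $\sigma=4$ at the root of class $j\bmod3$. At the resulting Ritz value, $|f(\theta)-g(\theta)|$ is bounded below. Since $L_jg=g$,
$$\mathsf{err}_j(f)\ge\|L_j(f-g)\|-\|f-g\|\ge\sqrt{w_\theta}\,|f(\theta)-g(\theta)|-O(\rho^j)\ge c\,4^{-j/3}\ge c\,2^{-j}.\qquad∎$$
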